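# Private Aggregation under Arbitrary Collusion: Curator-Level Accuracy in Quasi-Polynomial Time Whenever It Is Achievable

Claude

*Autonomous unpublished manuscript*

***Abstract*—In distributed differential privacy (DP), the owners of a partitioned database produce the DP noise themselves, usually by adding up independent local shares. A coalition can subtract the shares it knows, so the total noise must exceed that of a trusted curator. This overhead is small against one curious client. For general collusion patterns it can be polynomially large, even if committees of clients sample the shares with secure multiparty computation. Suitably correlated noise does much better, but with no trusted dealer and no honest majority, the direct way to generate it takes exponential time. Can the best possible accuracy be reached efficiently, without cryptographic assumptions?**

**We show that quasi-polynomial time suffices for private sums whenever accuracy close to that of a curator is possible at all. Given any list of $N$ coalitions, let $\vartheta$ be the Lovász number of the graph that joins two coalitions when some client belongs to neither. Our *Noise Bootstrapping Mechanism* (*NBM*) satisfies Rényi DP with at most $(1+\beta)\vartheta$ times the mean squared error of the central Gaussian mechanism. For a fixed privacy level, it generates each noise sample in time $\exp(O(\vartheta\log^2(N/\beta)))$. No protocol, whatever its cost, has overhead below $\vartheta$ in the limit of large databases and strong privacy. The mechanism extends to polynomials on vertically partitioned data. Its key step runs a private polynomial evaluation on the noise itself and uses the outcome to select better noise.**

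## I. Introduction

Organizations that hold different attributes of the same individuals often want joint statistics but have no common trusted party. Bao et al. [1] asked whether they can still obtain the privacy-utility trade-off of centralized DP. Their Skellam Quantization Mechanism (SQM) evaluates a polynomial with secure multiparty computation (MPC) and adds one local noise share per client. A curious client knows her own share, which costs a factor $P/(P-1)$ in variance with $P$ clients.

**Challenges under collusion.** Clients may also collude, and different clients may fear different coalitions. Two approaches are available.

1. *Local noise shares.* The shares are enlarged until every coalition misses enough of them [3], [4]. The overhead is the value of a linear program.
2. *Sampling in MPC.* A committee draws noise that is hidden from any minority of its members [2], [5]. If no single committee withstands all coalitions, the outputs of several committees are added.

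Both approaches add independent noise terms. Section V gives a setting where both have overhead $\Omega(P^{0.04})$, although an overhead arbitrarily close to 4 is achievable.

**Correlated noise: a potential solution.** Suppose that there is one noise value for each coalition, hidden from that coalition. If the values are correlated, each can be unpredictable given all the others while their sum remains small. The best correlation that a protocol can create is described by the semidefinite program for the Lovász number $\vartheta$ (Section III).

**Gaps.** The difficulty lies in generating such noise. General MPC is unavailable without an honest majority. Gibbs sampling exposes a history of intermediate values that the clients remember. Rejection sampling is private, but it needs up to $N^2$ local tests to succeed simultaneously.

**Our objective.** We seek the optimal overhead at a cost far below exponential. As in [1], all parties follow the protocol and communicate over private channels. Privacy must hold against unbounded computation.

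### A. Our solution

Our main result (Theorem 2) attains overhead $(1+\beta)\vartheta$ for every list of $N$ coalitions. For fixed $\beta$ and a fixed privacy level, the time per noise sample is $N^{O(\vartheta\log N)}$. Hence, if any protocol computes sums within a polylogarithmic factor of the curator's error, a quasi-polynomial-time protocol does so too (Corollary 1). We include a short lower bound to identify the target; the contribution of this paper is the running time. The construction has three parts.

**Noise merging.** Suppose that we can generate good noise for every half of the coalitions. Linear operations combine such samples into noise for all coalitions, at a constant-factor loss. Repeating this $\log N$ times would lose everything, so each loss must be repaired.

**Noise refinement.** For the repair, the clients treat their noise samples as a private database. They publish noisy inner products between one sample and polynomially many others, using further samples as the DP noise. This is a private evaluation of a quadratic polynomial, the operation that SQM provides. The outcome identifies a linear combination of samples that is *harder* to predict than the originals. A gain of size $\theta$ leaks information of order $\vartheta\theta^2$. Thus $\theta\approx1/\vartheta$ gives net progress, and $O(\vartheta)$ refinements repair one merge.

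**Finite precision.** Rounding can destroy DP [13]. We implement the protocol on bit strings and obtain Rényi DP at every order, with no failure probability in the final guarantee.

## II. Preliminaries

**Notations.** We write $\mathbf 1$ for the all-ones vector, $A\succeq B$ when $A-B$ is positive semidefinite, and $A_S$ for a principal submatrix. The vector $s_{-v}$ is $s$ with entry $v$ removed. Distances between distributions are in total variation.

**Differential privacy.** We use Rényi DP [9] at all orders simultaneously, also called zero-concentrated DP [10]. The Rényi divergence $D_\alpha$ is additive over independent pairs and does not increase under post-processing. For two Gaussians with variance $\sigma^2$ and means $c$ apart, it equals $\alpha c^2/(2\sigma^2)$. A curator therefore obtains $D_\alpha\le\alpha\rho$ for $\mathcal L_2$ sensitivity $\Delta$ by using variance $\Delta^2/(2\rho)$. The *overhead* of a protocol is its mean squared error (MSE) divided by this variance.

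**Noise distributions.** For a positive definite *precision matrix* $K$, let $\mathcal G(K)=\mathcal N(0,K^{-1})$. If $s\sim\mathcal G(K)$, then $s_v$ given $s_{-v}$ is Gaussian with variance $1/K_{vv}$. The discrete Laplace distribution of integer scale $b$ gives $x\in\mathbb Z$ probability proportional to $e^{-|x|/b}$. Its variance is at most $2b^2$, and it can be sampled exactly in expected polynomial time [11].

**The Lovász number.** For a graph $G$ on $[N]$, let $\mathcal Q$ be the set of positive semidefinite matrices with unit diagonal that vanish on distinct non-adjacent pairs. For $w\in\mathbb R_{\ge0}^N$, define
$$\vartheta(w)=\min\{t:\ tQ\succeq ww^T\text{ for some }Q\in\mathcal Q\}.$$
Then $\vartheta=\vartheta(\mathbf 1)\in[1,N]$ is the Lovász number [7]. A matrix attaining $\vartheta(w)$ within a factor $1+\beta$ can be computed in polynomial time [8].

The function $\vartheta(w)$ is homogeneous of degree two. It is also monotone: to shrink $w$ by a diagonal matrix $0\preceq E\preceq I$, replace $Q$ by $EQE+I-E^2$. Finally, for positive definite $K$, evaluating both quadratic forms at $K^{-1}w$ shows that
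$$tK\succeq ww^T\quad\Longrightarrow\quad w^TK^{-1}w\le t.\tag{1}$$

## III. Problem Formulation

The database $X$ has $m$ rows from a public domain, and client $j\in[P]$ holds column $j$. An untrusted server estimates $F(X)=\sum_{x\in X}f(x)$, where $f$ is a polynomial with $d$ outputs, written out as a list of monomials. Entries and coefficients are bounded integers, as they are after the quantization of [1].

### A. Privacy Requirements

A *trust structure* is a list of $N$ requirements $(D_v,H_v)$ with $\emptyset\ne D_v\subseteq H_v\subseteq[P]$, where every client belongs to some $D_v$. Requirement $v$ protects the columns $D_v$ as long as the clients $H_v$ do not collude with the others. *Coalition $v$* consists of the server and all clients outside $H_v$. Its view contains their inputs, coins and messages.

**Definition 1.** *A protocol is $\rho$-private if, for every $v$, every $\alpha>1$, and all $X,X'$ that differ in one row and only in the columns $D_v$,*
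$$D_\alpha\big(\mathrm{View}_v(X)\,\|\,\mathrm{View}_v(X')\big)\le\alpha\rho.$$

Let $\Delta_v$ be the maximum of $\|F(X)-F(X')\|_2$ over these pairs. We assume that $\Delta=(\Delta_v)_v$ is known and positive. From now on, $G$ joins distinct $u,v$ when $H_u\cap H_v\ne\emptyset$. Repeating a requirement changes neither Definition 1 nor $\vartheta(\cdot)$, so we assume that $N\ge2$ is a power of two.

We call $f$ *admissible* if, for each monomial, the requirements that protect at least one of its variables form a clique of $G$. Every linear $f$ is admissible, and every $f$ is admissible when $G$ is complete. A restriction of this kind is expected, since the error of a purely DP two-party inner product grows with $m$ [12].

**Proposition 1** (Benchmark)**.** *Fix a trust structure, a scalar $f$, and $\rho>0$. As $m\to\infty$, every $\rho$-private protocol has worst-case MSE at least $(1-o(1))\,\vartheta(\Delta)/(e^{2\rho}-1)$.*

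**A baseline solution.** Let $Q$ attain $\vartheta(\Delta)$. Suppose that $s\sim\mathcal G(Q+\beta I)$ and that only $H_v$ knows $s_v$. Each $s_v$ has conditional variance $1/(1+\beta)$, while $\sum_v\Delta_vs_v$ has variance at most $\vartheta(\Delta)$ by (1). After scaling, this noise meets the benchmark for small $\rho$ and $\beta$.

A truncated version of $s$ can be generated by rejection. The values are drawn independently, and a client in $H_u\cap H_v$ accepts each adjacent pair with probability proportional to $e^{-Q_{uv}s_us_v}$. The process restarts unless all pairs are accepted. Even when $\vartheta=O(1)$, this can involve $\Theta(N^2)$ tests that each fail with constant probability.

## IV. Proposed Solution

We first work with real numbers and then remove them. All proofs appear in the Appendix.

Each requirement $v$ is played by a virtual party, *node $v$*, whose values are known to the clients in $H_v$. One of these clients draws its coins and speaks for it. For equal or adjacent nodes $u,v$, a fixed client in $H_u\cap H_v$ knows the values of both. We call this client their *link*.

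The *extended view* $O_v$ consists of all public messages, the coins and values of all nodes other than $v$, and the coins that links use for pairs not containing $v$. During noise generation, it determines the view of coalition $v$.

**Definition 2.** *A protocol with public transcript $\pi$ and outputs $s=(s_u)_{u\in S}$ is a $\delta$-sampler for $K$ if*

1. *$(\pi,s)$ is within distance $\delta$ of a distribution in which $s\sim\mathcal G(K)$ is independent of $\pi$; and*
2. *every value held by node $u$ during the protocol is a function of $(\pi,s_u)$.*

Throughout, fix $\beta\in(0,1/2]$ and a matrix $J\in\mathcal Q$ with $tJ\succeq\mathbf 1\mathbf 1^T$, where $t\le2\vartheta$. Let $M\ge(N/\beta)^2$ be an integer parameter.

### A. Noise Refinement

Let $S$ be a set of $n$ nodes, $Q\in\mathcal Q$, $\lambda\in[\beta,5]$, and $\theta\in[\lambda/(24t),\lambda/(6t)]$. Put
$$K=Q_S+\lambda I,\qquad B=J_S+\lambda I,\qquad K'=K-\tfrac\theta2I.$$
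We turn samples for $K$ and $B$ into a sample for $K'$. This raises every conditional variance and leaves the off-diagonal precision unchanged. Algorithm 1 uses an integer $k$ and the constants
$$\omega=\mathbf 1^TB^{-1}\mathbf 1,\qquad \nu=\frac1{\theta\omega(1+\lambda)},\qquad \kappa=\theta\sqrt{\frac\omega k},\qquad \eta=\frac1{4n^2}.$$

> **Algorithm 1: One Refinement Trial**
>
> **Input:** $s\in\mathbb R^n$ and the columns of $U\in\mathbb R^{n\times k}$ from $\mathcal G(K)$, and the columns of $W\in\mathbb R^{n\times k}$ from $\mathcal G(B)$, all independent. Node $v$ holds row $v$ of each.
>
> 1. The server publishes $R\in\mathbb R^{n\times k}$ with independent columns from $\mathcal N(0,\nu I-K^{-1})$. Let $Y=U+R$.
> 2. The nodes publish $T=W+\kappa\,\mathrm{diag}(s)\,Y$. Let $a=T^T\mathbf 1/\|T^T\mathbf 1\|_2$.
> 3. The nodes compute $s'=Ua$ and $z=(s+s')/\sqrt2$. They publish $Y_0=Y-s'a^T$ and $z'=(s-s')/\sqrt2$.
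> 4. Everyone computes $c=\kappa BTa$, $g_v=\kappa(BTY_0^T)_{vv}$, and $h=g/\sqrt2-\theta z'/2$.
> 5. For each ordered pair $(u,v)$ of equal or adjacent nodes, their link computes
> $$\phi_{uv}=\mathbb 1[u=v]\Big((c_v-\theta)s_vs'_v+\frac\theta2s_v^2\Big)-\frac{\kappa^2}2B_{uv}s_us_v(YY^T)_{uv}.$$
> It publishes "pass" with probability $\exp(-\eta-\bar\phi_{uv})$, where $\bar\phi_{uv}$ is $\phi_{uv}$ clipped to $[-\eta,\eta]$.
>
> **Output:** If all tests pass, the trial is accepted with result $z-K'^{-1}h$.

**Main idea.** The vector $T^T\mathbf 1$ contains noisy inner products between $s$ and the columns of $Y$. Combining the columns of $U$ with these weights gives a sample $s'$ that is correlated with $s$. This lowers the precision of $z$ by $\theta I$.

The publications also leak information about $s$. The padding $R$ makes this leak almost diagonal, and $\omega\le t$ lets us hold it to $(\theta/2)I$. The remaining errors are so small that all tests in Line 5 pass together with probability above one half.

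A *refinement* runs $2M$ independent trials and outputs the result of the first accepted one. The vectors $z$ of all other trials are published. If no trial is accepted, the output is zero.

**Lemma 1** (Refinement)**.** *There is an absolute constant $C_0$ such that, with $k=M^{C_0}$ and exact input samples, a refinement is a $4e^{-M}$-sampler for $K'$.*

### B. Noise Merging and the Recursion

**Challenge.** Refinement is fast only if the noise that masks the inner products already has small overhead. We therefore start with small sets of nodes and double their size, keeping the overhead $O(\vartheta)$ throughout.

Let $n=|S|\ge4$ be a power of two, and identify $S$ with a vector space over $\mathbb F_2$. Each of its $n-1$ nonzero linear forms splits $S$ into two halves. For form $i$, let $K_i$ be $Q_S+I$ with the entries between the two halves set to zero.

> **Algorithm 2: Merge**
>
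> **Input:** Independent $s^{(i)}\sim\mathcal G(K_i)$ for $i\in[n-1]$. Each consists of two independent samples on halves of $S$.
>
> 1. The nodes publish $y^{(i)}=s^{(i)}-s^{(1)}$ for all $i$.
>
> **Output:** $\sqrt{n/2-1}\,\big(s^{(1)}+(\sum_iK_i)^{-1}\sum_iK_iy^{(i)}\big)$.

**Lemma 2** (Merge)**.** *With exact input samples, Algorithm 2 is a $0$-sampler for $Q_S+\lambda_nI$, where $\lambda_n=(3n-2)/(n-2)\in(3,5]$.*

The recursion has three rules.

1. On two nodes, $\mathcal G(Q_S+I)$ is sampled directly. Their link draws both values if they are adjacent, and otherwise the values are independent.
2. On a larger set, we merge and then refine $\lambda$ from $\lambda_n$ down to $1$.
3. On the full set, we continue refining from $1$ down to $\beta$.

Every input sample comes from a fresh recursive call. The calls that produce the columns of $W$ use $J$ in place of $Q$.

**Theorem 1** (Noise generation)**.** *Let $Q\in\mathcal Q$, $\delta\in(0,1/2]$, and $\sigma_1,\dots,\sigma_N\ge1$. For a suitable $M=\Theta((N/\beta)^2+\log(1/\delta))$, there is a protocol on bit strings with $O(\vartheta\log(N/\beta))$ rounds and running time*
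$$M^{O(\vartheta\log(N/\beta))}\cdot\mathrm{poly}(\text{input size})$$
*that gives each node $u$ an integer $\zeta_u$ with $|\zeta_u|\le2M\sigma_u$. For every $v$, the pair $(O_v,\zeta)$ is within distance $\delta$ of the following ideal experiment:*

1. *draw $s\sim\mathcal G(Q+\beta I)$ and, independently, a random shift $o\in[0,1)^N$;*
2. *set $\zeta_u=\lfloor\sigma_us_u+o_u\rfloor$ for all $u$;*
3. *generate $O_v$ from $(s_{-v},o)$ and fresh randomness.*

### C. NBM for Multi-dimensional Polynomials

A small total variation error does not by itself imply Rényi DP. Each node therefore also adds a small discrete Laplace noise, which bounds the privacy loss when noise generation fails.

> **Algorithm 3: Noise Bootstrapping Mechanism**
>
> 1. Multiply $f$ by an integer so that every $\sigma_v=(1+\beta)\Delta_v/\sqrt{2\rho}$ is at least $N/\beta$. Compute $Q\in\mathcal Q$ with $(1+\beta)\vartheta(\Delta)Q\succeq\Delta\Delta^T$.
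> 2. Independently for each output coordinate, generate $\zeta$ by Theorem 1 with $\delta=\beta\rho\,e^{-2(N/\beta)^2}/(8d)$. Node $v$ also draws a discrete Laplace variable $\xi_v$ of scale $b_v=\lceil\beta\sigma_v/N\rceil$.
> 3. Let $F_{\max}$ bound the coordinates of $F$ in absolute value, and let $q>6F_{\max}$ be a power of two. The nodes compute additive shares of $F(X)$ modulo $q$, as described in Appendix D.
> 4. Each node $v$ publishes its share plus $\zeta_v+\xi_v$, modulo $q$.
>
> **Output:** The sum of these messages, reduced to $(-q/2,q/2]$, clipped to $[-F_{\max},F_{\max}]$, and divided by the factor of Line 1.

**Theorem 2** (Main result)**.** *For every trust structure, admissible $f$, $\rho\in(0,1]$, and $\beta\in(0,1/2]$, there is a $\rho$-private protocol whose MSE in each coordinate is at most*
$$(1+\beta)\frac{\vartheta(\Delta)}{2\rho}\ \le\ (1+\beta)\,\vartheta\cdot\frac{\max_v\Delta_v^2}{2\rho}.$$
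*Its expected running time and communication, in bits, are at most*
$$\big(N/\beta+\log(d/\rho)\big)^{O(\vartheta\log(N/\beta))}\cdot\mathrm{poly}(\text{input size}).$$

**Privacy-utility trade-off.** For scalar $f$ and $m\to\infty$, this error is within a factor $(1+\beta)(e^{2\rho}-1)/(2\rho)$ of the best possible. Now consider the *count query* $f(x)=\sum_jx_j$ on binary rows with at most one nonzero entry, for which $\Delta=\mathbf 1$. By Proposition 1, the existence of an accurate protocol bounds $\vartheta$, and hence our running time. Since $(e^x-1)/x\le1+x$ on $(0,1]$, we obtain the following.

**Corollary 1.** *Fix $\rho,\beta\in(0,1/2]$. Suppose that, for all large $m$, some $\rho$-private protocol of arbitrary cost answers the count query with overhead at most $\Lambda$. Then NBM has overhead at most $(1+\beta)(1+2\rho)\Lambda$ and runs in time $N^{O(\Lambda\log N)}\cdot\mathrm{poly}(P,m)$.*

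## V. Applications

### A. Aggregation on Trust Graphs

**Problem definition.** In a trust graph [4], each client trusts her neighbors. Thus $N=P$, $D_v=\{v\}$, and $H_v$ is the closed neighborhood of $v$. Our graph $G$ is the square of the trust graph.

**Analysis.** Call a protocol *clique-based* if its noise is a sum of independent terms, each credited to a clique of requirements, and every requirement is credited at least the curator's variance. This covers local noise shares. It also covers honest-majority committees, because any two strict majorities of a committee intersect.

**Proposition 2.** *There are arbitrarily large trust graphs with $\vartheta\le4$ on which every clique-based protocol for the count query has overhead at least $P^{0.04}/2$.*

On these graphs, NBM has overhead at most $4(1+\beta)$ and generates its noise in time $P^{O(\log P)}$.

### B. Principal Component Analysis and Logistic Regression

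The algorithms of [1] for these tasks access the data through quadratic polynomials, namely covariance entries and approximate gradients. NBM can replace SQM whenever these polynomials are admissible.

In the threat model of [1] with $P\ge3$, the graph $G$ is complete. Hence $\vartheta=1$, and the factor $P/(P-1)$ disappears, as it also does with MPC sampling. The new cases are those where $G$ is incomplete. On a trust graph, for example, NBM can release all covariance entries between clients at distance at most two.

### C. Discussions

**On complexities.** The result is asymptotic, and we do not claim a practical protocol. The time bound is quasi-polynomial in $N$ only when $\vartheta$ is polylogarithmic, and we have not shown that its exponential dependence on $\vartheta$ is necessary. As in general-adversary MPC [5], the coalitions are listed explicitly, so $N$ can be much larger than $P$.

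**On the threat model.** The analysis requires honestly computed messages, and it gives Rényi DP rather than pure DP at a comparable level. No client needs to erase anything. The noise is independent of the data and can be generated in advance.

## VI. Related Work

**Distributed noise generation.** Distributed sampling goes back to Dwork et al. [2], and enlarged shares against collusion appear in [3]. Later protocols [14]–[16] correlate Gaussian noise by taking linear combinations of independent seeds. Our starting point is SQM [1], whose noisy polynomial evaluation we apply to noise samples.

The closest work is that of Ghazi et al. [4]. They study pure DP on trust graphs, give an upper bound by the fractional domination number and a lower bound by the packing number, and leave the gap open. Table I compares the approaches under our privacy definition.

TABLE I: Approaches to the count query, for fixed $\rho$ and $\beta$.

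| Approach | Overhead on the graphs of Proposition 2 | Time for noise generation |
|---|---|---|
| Local shares, as in [1], [3], [4] | $\Omega(P^{0.04})$ | polynomial |
| MPC committees, as in [2] | $\Omega(P^{0.04})$ | polynomial per committee |
| Baseline of Section III | at most $4(1+\beta)$ | exponential |
| **NBM** | at most $4(1+\beta)$ | $P^{O(\log P)}$ |

**Lower bounds and examples.** Proposition 1 is in the line of the aggregation bounds [4], [17], and it uses the Chapman–Robbins inequality [18]. Proposition 2 uses the polynomial method of Frankl and Wilson [22]. Similar graphs separate vector coloring from coloring [23].

**Recursive constructions.** Virtual parties and recursion over coalitions are due to Hirt and Maurer [5]. Our share multiplication follows [6]. Improving a secret correlation by public selection is familiar from key agreement [20], and alternating growth with repair resembles quantum repeaters [19]. The new ingredient is Lemma 1, which improves a correlation among many parties at polynomial cost.

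**Numerical issues.** Mironov [13] showed that naive rounding can violate DP. We round to randomly shifted grids, an idea used by Saks and Zhou [21], so that each finite message is with high probability a function of its ideal counterpart.

## VII. Conclusion

We have shown that optimally correlated DP noise can be generated without a dealer or an honest majority, in time $N^{O(\vartheta\log N)}$. For sums, curator-level accuracy is therefore achievable in quasi-polynomial time whenever it is achievable at all. Open problems include polynomial time for constant $\vartheta$, communication lower bounds for large $\vartheta$, and security against malicious clients.

## References

[1] E. Bao, F. Wei, Y. Yang, X. Xiao, T. Pang, and C. Du, "Towards learning on vertically partitioned data with distributed differential privacy," in *ICDE*, 2025.

[2] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor, "Our data, ourselves: Privacy via distributed noise generation," in *EUROCRYPT*, 2006.

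[3] E. Shi, T.-H. H. Chan, E. Rieffel, R. Chow, and D. Song, "Privacy-preserving aggregation of time-series data," in *NDSS*, 2011.

[4] B. Ghazi, R. Kumar, P. Manurangsi, and S. Wang, "Differential privacy on trust graphs," arXiv:2410.12045, 2024.

[5] M. Hirt and U. Maurer, "Player simulation and general adversary structures in perfect multiparty computation," *J. Cryptology*, 2000.

[6] U. Maurer, "Secure multi-party computation made simple," *Discrete Applied Mathematics*, 2006.

[7] L. Lovász, "On the Shannon capacity of a graph," *IEEE Trans. Inf. Theory*, 1979.

[8] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[9] I. Mironov, "Rényi differential privacy," in *CSF*, 2017.

[10] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," in *TCC*, 2016.

[11] C. L. Canonne, G. Kamath, and T. Steinke, "The discrete Gaussian for differential privacy," in *NeurIPS*, 2020.

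[12] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, "The limits of two-party differential privacy," in *FOCS*, 2010.

[13] I. Mironov, "On significance of the least significant bits for differential privacy," in *CCS*, 2012.

[14] C. Sabater, A. Bellet, and J. Ramon, "An accurate, scalable and verifiable protocol for federated differentially private averaging," arXiv:2006.07218, 2020.

[15] Y. Allouah, A. Koloskova, A. El Firdoussi, M. Jaggi, and R. Guerraoui, "The privacy power of correlated noise in decentralized learning," arXiv:2405.01031, 2024.

[16] S. Vithana, V. R. Cadambe, F. P. Calmon, and H. Jeong, "Correlated privacy mechanisms for differentially private distributed mean estimation," arXiv:2407.03289, 2024.

[17] T.-H. H. Chan, E. Shi, and D. Song, "Optimal lower bound for differentially private multi-party aggregation," in *ESA*, 2012.

[18] D. G. Chapman and H. Robbins, "Minimum variance estimation without regularity assumptions," *Ann. Math. Statist.*, 1951.

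[19] H.-J. Briegel, W. Dür, J. I. Cirac, and P. Zoller, "Quantum repeaters: The role of imperfect local operations in quantum communication," *Phys. Rev. Lett.*, 1998.

[20] U. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, 1993.

[21] M. Saks and S. Zhou, "$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$," *JCSS*, 1999.

[22] P. Frankl and R. M. Wilson, "Intersection theorems with geometric consequences," *Combinatorica*, 1981.

[23] D. Karger, R. Motwani, and M. Sudan, "Approximate graph coloring by semidefinite programming," *J. ACM*, 1998.

## Appendix

### A. Proof of Lemma 1

By (1), $\omega\le t$. By Cauchy–Schwarz, $\omega\ge1/B_{vv}\ge1/6$. Hence $1/\lambda\le\nu\le144t/\lambda$. In particular $\nu I\succeq K^{-1}$, so Line 1 is well defined. The constants satisfy
$$\kappa\sqrt{k/\omega}=\theta,\qquad \kappa^2k\nu(1+\lambda)=\theta.\tag{2}$$

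*Step 1: the conditional density.* Let $\pi_0=(R,T,Y_0,z')$ be the transcript before the tests. Replacing $W$ by $T$ has Jacobian one. Given $(R,T)$, the log-density of $(s,U)$ is therefore, up to a constant,
$$-\tfrac12s^TKs-\tfrac12\mathrm{tr}(U^TKU)+\kappa\sum_vs_v(BTY^T)_{vv}-\frac{\kappa^2}2\sum_{u,v}B_{uv}s_us_v(YY^T)_{uv}.$$

Given $(R,T)$, the unit vector $a$ is fixed, and $(s,U)\mapsto(z,z',U-s'a^T)$ is a linear isometry. Conditioning on $\pi_0$ fixes the last two components. Moreover,
$$\mathrm{tr}(U^TKU)=s'^TKs'+\text{const},\qquad \kappa(BTY^T)_{vv}=c_vs'_v+g_v.$$
Since $B$ vanishes on distinct non-adjacent pairs, the log-density of $z$ given $\pi_0$ is
$$-\tfrac12s^T(K+\theta I)s-\tfrac12s'^TKs'+\theta s^Ts'+g^Ts+\sum_{(u,v)}\phi_{uv}+\text{const},$$
where the sum runs over the pairs of Line 5. Substituting $s=(z+z')/\sqrt2$ and $s'=(z-z')/\sqrt2$ gives
$$-\tfrac12z^TK'z+h^Tz+\sum_{(u,v)}\phi_{uv}+\text{const}.\tag{3}$$
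Here $\phi_{uv}$ is a function of $\pi_0$ and $(z_u,z_v)$, because with $r=Y_0a=Ra$ we have
$$YY^T=Y_0Y_0^T+s's'^T+s'r^T+rs'^T.\tag{4}$$

*Step 2: concentration.* Write $O^*(x)$ for a quantity of norm at most $M^Cx$, where $C$ is an absolute constant that does not depend on $k$ or $C_0$. Thus $n$, $t$, $1/\lambda$, $\nu$ and $\|B\|$ are $O^*(1)$, and $\kappa=O^*(k^{-1/2})$.

By Gaussian tail bounds and Bernstein's inequality, there is an event $\mathcal E$ of probability at least $1-e^{-M}$ on which $s=O^*(1)$ and the Gram matrix of the $3n$ rows of $U,R,W$ is within $O^*(\sqrt k)$ of its expectation. Expanding $T$ on this event gives
$$YY^T=k\nu I+O^*(\sqrt k),\qquad TT^T=kB^{-1}+O^*(\sqrt k),$$
and $UT^T$, $RT^T$, $YT^T$ are all $O^*(\sqrt k)$.

Once $k$ exceeds a fixed power of $M$, we get $\|T^T\mathbf 1\|_2=\sqrt{k\omega}+O^*(1)\ge\frac12\sqrt{k\omega}\ge1$. Consequently,
$$s',\ r,\ z,\ z'=O^*(1),\qquad Ta=\sqrt{k/\omega}\,B^{-1}\mathbf 1+O^*(1).$$
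Using (2), (4), and $TY_0^T=TY^T-Tas'^T$, we obtain
$$c-\theta\mathbf 1=O^*(k^{-1/2}),\qquad k^{-1}Y_0Y_0^T-\nu I=O^*(k^{-1/2}),\qquad g,\ r,\ z'=O^*(1).\tag{5}$$

Fix the constants in (5), and call $\pi_0$ *good* if it satisfies (5). This property depends only on $\pi_0$, and it implies $h=O^*(1)$. Since $K'\succeq(\lambda/2)I$, there is a ball $\mathcal B$ about the origin, of radius $O^*(1)$, with two properties:

- $z\in\mathcal B$ on the event $\mathcal E$;
- for every good $\pi_0$, the distribution $\mathcal N(K'^{-1}h,K'^{-1})$ gives $\mathcal B$ probability at least $1-e^{-M}$.

For good $\pi_0$ and every $z\in\mathcal B$, equations (2), (4) and (5) give
$$\kappa^2B_{uv}(YY^T)_{uv}=\theta\,\mathbb 1[u=v]+O^*(k^{-1/2}).$$
Hence $\phi_{uv}=O^*(k^{-1/2})$. Choose $C_0$ large enough that $|\phi_{uv}|\le\eta$ in all these cases.

*Step 3: the tests.* Whatever the inputs, a trial is accepted with probability at least $e^{-2\eta n^2}>1/2$. Given acceptance, the event that $\pi_0$ is good and $z\in\mathcal B$ therefore has probability at least $1-2e^{-M}$.

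On that event no clipping occurs, so the acceptance probability cancels the sum in (3). Given acceptance, that event, and $\pi_0$, the law of $z$ is exactly $\mathcal N(K'^{-1}h,K'^{-1})$ conditioned on $\mathcal B$. An accepted trial thus satisfies part 1 of Definition 2 with error $3e^{-M}$.

*Step 4: repetition.* Given the index of the first accepted trial, that trial is independent of the others and is distributed as a trial conditioned on acceptance. All trials fail with probability at most $2^{-2M}\le e^{-M}$. This proves part 1.

For part 2, the transcript and the output of node $u$ determine $z_u$ in every trial. They then determine $s_u$ and $s'_u$, and row $u$ of each of $Y$, $U$ and $W$. □

### B. Proof of Lemma 2

Given the transcript, the density of $s^{(1)}$ at $x$ is proportional to
$$\exp\Big(-\tfrac12\sum_i(x+y^{(i)})^TK_i(x+y^{(i)})\Big).$$
This is Gaussian with precision $\sum_iK_i$ and mean $-(\sum_iK_i)^{-1}\sum_iK_iy^{(i)}$. The output is therefore centered and independent of the transcript, with precision $\sum_iK_i/(n/2-1)$.

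Two distinct nodes lie in the same half for exactly $n/2-1$ forms. The off-diagonal precision is thus $Q_{uv}$, and the diagonal is $2(n-1)/(n/2-1)=1+\lambda_n$. Finally, the transcript and the output of a node determine all its inputs. □

### C. Proof of Theorem 1

*The schedule.* To refine from $\lambda'$ to $\lambda''\le\lambda'/2$, use $\lceil12t\ln(\lambda'/\lambda'')\rceil$ steps, each multiplying $\lambda$ by the same factor $e^{-x}$. Then $1/(24t)\le x\le1/(12t)$. Hence $\theta=2\lambda(1-e^{-x})\in[\lambda x,2\lambda x]$ lies in the required range.

*Cost and error.* The recursion has depth $L=O(\vartheta\log(N/\beta))$. Each call uses $O(1)$ rounds after its $M^{O(1)}$ subcalls, which run in parallel. The total number of calls, trials, coins and transmitted numbers is at most some $\Gamma=M^{O(L)}$, where a number sent to several recipients is counted once. Since $\vartheta\le N$, a large enough constant in the choice of $M$ ensures that $\Gamma^2e^{-M}\le\delta/100$.

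Replacing the outputs of subcalls by exact independent samples costs at most the sum of their errors. By induction, every call is a $4\Gamma e^{-M}$-sampler. Part 2 of Definition 2 also composes: the final output of a node and the transcript determine the node's output in every subcall.

*Simulating the view.* By part 2, $(\pi,s_{-v})$ determines all values of the other nodes, and hence the Gaussian coins that generated them. The remaining private coins in $O_v$ belong to tests that do not involve $v$. Each is a uniform variable that was compared with a probability determined by $(\pi,s_{-v})$.

Given the transcript and all node values, these coins are independent and uniform on the intervals indicated by the published results. Thus $O_v$ can be generated from $(\pi,s_{-v})$. With independent public shifts $o$, the real-valued protocol is therefore within $4\Gamma e^{-M}$ of the ideal experiment.

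*Finite precision.* Represent all coins as uniform variables, obtaining Gaussians through the inverse distribution function. Let $\mathcal A$ be the event that, in the real-valued run,

- every event $\mathcal E$ holds;
- every call outputs entries of size at most $M$;
- every coin lies in $[e^{-M},1-e^{-M}]$.

A union bound gives $\Pr[\mathcal A^c]\le6\Gamma^2e^{-M}$.

On $\mathcal A$, all numbers have size $M^{O(1)}$, and the only random denominator satisfies $\|T^T\mathbf 1\|_2\ge1$. With the test results fixed, the computations in each call are $M^{O(1)}$-Lipschitz on a neighborhood of radius $M^{-O(1)}$. The inverse distribution function is $e^{O(M)}$-Lipschitz on $[e^{-M}/2,1-e^{-M}/2]$.

Composing over $L$ levels gives a bound $A=e^{O(M)}$ with the following property. If a party's coins and received numbers are perturbed by at most $x\le A^{-2}$, then its messages, test probabilities and outputs change by at most $Ax$.

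Choose a power of two $Z=e^{O(M)}$ with $Z\ge100A^2\Gamma/\delta$. Choose powers of two $x_i=x_0Z^i$, one per round, whose last value $x_*$ satisfies $x_*\max_u\sigma_u\le Z^{-2}$. This requires only $\log(1/x_0)=O(LM+\log\max_u\sigma_u)$ bits.

The finite protocol truncates coins and computes messages to accuracy $x_0$, clipping all quantities to their ranges on $\mathcal A$. It rounds each number sent in round $i$ down to a grid of spacing $x_i$, shifted by a fresh public uniform multiple of $x_0$ in $[0,x_i)$. The final shifts $o_u$ are uniform multiples of $x_0$ in $[0,1)$.

Couple the two runs. Suppose that $\mathcal A$ holds, that all earlier tests agree, and that all earlier finite messages are the roundings of their real counterparts. A first disagreement then requires one of three events:

- a real message of round $i$ is within $2Ax_{i-1}$ of a grid point;
- a test coin is within $3Ax_*$ of its real test probability;
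- some $\sigma_us_u+o_u$ is within $2A\sigma_ux_*$ of an integer.

Each has probability at most $6A/Z$, because the shift or coin is independent of the number it is compared with. Hence, except with probability $\delta/2$, the finite run outputs $\lfloor\sigma_us_u+o_u\rfloor$, and its extended view is a fixed function of the real extended view and the shifts. Clipping ensures $|\zeta_u|\le2M\sigma_u$. The running time is $\Gamma$ times a polynomial in $M$ and the input size. □

### D. Proof of Theorem 2

We first show how the Laplace noise absorbs the sampling error.

**Lemma 3.** *Let $(O,\zeta)$ and $(O^*,\zeta^*)$ be within distance $\delta$, with $\zeta,\zeta^*$ integers. Let $\xi$ be an independent discrete Laplace variable of scale $b$. For $c\in\mathbb Z$, let $\mu_c$ and $\mu_c^*$ be the laws of $(O,\zeta+\xi+c)$ and $(O^*,\zeta^*+\xi+c)$. Then, for $\alpha>1$,*
$$D_\alpha(\mu_c\|\mu_0)\le\min\Big\{|c|/b,\ \ D_\alpha(\mu^*_c\|\mu^*_0)+4\delta e^{\alpha|c|/b}\Big\}.$$

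*Proof.* Put $\epsilon=|c|/b$. Both pairs of laws have likelihood ratios in $[e^{-\epsilon},e^\epsilon]$, which gives the first bound.

Let $\psi(x,y)=(x^\alpha y^{1-\alpha}-x)/(\alpha-1)$. With $r=x/y$, its partial derivatives are $r^{\alpha-1}+(r^{\alpha-1}-1)/(\alpha-1)$ and $-r^\alpha$. Both are at most $e^{\alpha\epsilon}$ in absolute value on the convex cone $e^{-\epsilon}\le r\le e^\epsilon$.

The integrals of $\psi$ over the two pairs of densities therefore differ by at most $4\delta e^{\alpha\epsilon}$. Each integral $\Psi$ is nonnegative, and $D_\alpha=\log(1+(\alpha-1)\Psi)/(\alpha-1)$ is 1-Lipschitz in $\Psi$. □

*Computing the shares.* Fix a row and a monomial, and let $\mathcal C$ be the clique of requirements protecting its variables. Each owner of a variable splits her entry into uniform additive shares among the nodes of $\mathcal C$.

To multiply shared values $\sum_ux_u$ and $\sum_uy_u$, node $u$ keeps $x_uy_u$. For $u\ne u'$, their link splits $x_uy_{u'}$ into two fresh uniform additive shares, one for each node. The nodes multiply by the coefficients and add over monomials and rows. Constant terms go to node 1. All of this takes polynomial time.

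Give coalition $v$ the values of all nodes other than $v$. We claim that its view of this phase has the same law on databases that differ only in $D_v$. If $v\notin\mathcal C$, the monomial does not involve $D_v$. If $v\in\mathcal C$, every split of a protected entry, and every split of a product involving node $v$, leaves one share with node $v$. The visible shares of these splits are thus fresh uniform values. All other visible values are generated from unchanged inputs, earlier visible values, and fresh coins.

*Privacy.* Given this view, node $v$'s message in Line 4 is a function of $F(X)+\zeta_v+\xi_v$. Consider a coordinate in which $F(X)-F(X')=c$.

In the ideal experiment of Theorem 1, $\sigma_vs_v$ has conditional variance $\sigma_v^2/(1+\beta)$. Integer shifts commute with rounding, so the ideal divergence is at most $\alpha(1+\beta)c^2/(2\sigma_v^2)$.

If $|c|/b_v\le\alpha c^2/(2\sigma_v^2)$, we use the first bound of Lemma 3. Otherwise,
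$$\alpha|c|/b_v<2\sigma_v^2/b_v^2\le2(N/\beta)^2,$$
and we use the second. In both cases, the divergence in this coordinate is at most
$$\frac{\alpha\rho c^2}{(1+\beta)\Delta_v^2}+\frac{\beta\rho}{2d}.$$
The coordinates use independent noise, so the total is at most $\alpha\rho/(1+\beta)+\beta\rho/2\le\alpha\rho$.

*Utility.* Let $V=(1+\beta)^3\vartheta(\Delta)/(2\rho)$, and note that $\sigma_v^2\le V$ for every $v$. By (1), the ideal sum $\sum_v\sigma_vs_v$ has variance at most $V$. The actual noise differs from it by three terms, whose root mean squares are bounded as follows:

- rounding contributes at most $N\le\beta\sqrt V$;
- the Laplace variables contribute at most $\sqrt{2N}\max_vb_v\le3\beta\sqrt V$;
- failure of the coupling in Theorem 1 contributes at most $2NM\sqrt{\delta V}=O(\beta)\sqrt V$.

The last estimate uses $M=O(\log(1/\delta))$ and $N/\beta\le\sqrt{\log(1/\delta)}$.

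Modular reduction does not increase the error. Wrapping requires noise larger than $2F_{\max}$, while clipping keeps the error at most $2F_{\max}$. The MSE is therefore $(1+O(\beta))\vartheta(\Delta)/(2\rho)$, and dividing $\beta$ by a constant gives the stated bound. The second inequality follows from monotonicity of $\vartheta(\cdot)$, and the cost follows from Theorem 1. □

### E. Proof of Proposition 1

*The input distribution.* Let $\ell=\lfloor m/N\rfloor$. For each $v$, choose two rows that differ only in $D_v$ and whose $f$-values differ by $\Delta_v$. Draw independent $y_v$ uniformly from $\{0,\dots,\ell\}$.

Block $v$ of the database contains $y_v$ copies of the row with the larger value, followed by $\ell-y_v$ copies of the other. Any remaining rows are fixed. Thus $F=\text{const}+\sum_v\Delta_vy_v$. Define
$$\mathcal V_v=(\mathrm{View}_v,y_{-v}),\qquad \hat y_v=\mathbb E[y_v\mid\mathcal V_v],\qquad \gamma_v=y_v-\hat y_v,\qquad r_v=\mathbb E\gamma_v^2.$$

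*Each $r_v$ is large.* Put $\chi^2=e^{2\rho}-1$, $b(y)=\mathbb E[\hat y_v\mid y_v=y]$, and $r(y)=\mathbb E[\gamma_v^2\mid y_v=y]$. Privacy at order two bounds the chi-squared divergence between the laws of $\mathcal V_v$ at consecutive values of $y$ by $\chi^2$. Cauchy–Schwarz then gives
$$b(y+1)-b(y)\le\chi\sqrt{r(y)},\qquad |b(y)-y|\le\sqrt{r(y)}.$$
By averaging, there are $y'\le\ell^{2/3}$ and $y''\ge\ell-\ell^{2/3}$ with $r(y'),r(y'')\le2r_v\ell^{1/3}$. Hence
$$\ell-2\ell^{2/3}-2\sqrt{2r_v}\,\ell^{1/6}\le b(y'')-b(y')\le\chi(\ell+1)\sqrt{r_v}.$$
It follows that $r_v\ge(1-o(1))/\chi^2$.

*Orthogonality.* Suppose that $H_u\cap H_v=\emptyset$. The probability of a view of coalition $v$ is a product of two factors. One depends only on the inputs of $H_v$ and the messages entering or leaving $H_v$. The other does not depend on $y_v$.

The inputs of $H_v$ do not involve $y_u$. Therefore $\gamma_v$ is a function of those messages and of $y_{-u}$. Coalition $u$ contains all of $H_v$, so $\gamma_v$ is determined by $\mathcal V_u$. This gives $\mathbb E[\gamma_u\gamma_v]=0$. Consequently, the matrix $Q_{uv}=\mathbb E[\gamma_u\gamma_v]/\sqrt{r_ur_v}$ belongs to $\mathcal Q$.

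*Conclusion.* The server's estimate $\hat F$ is determined by every $\mathcal V_v$, so $\mathbb E[(F-\hat F)\gamma_v]=\Delta_vr_v$. Applying Cauchy–Schwarz to linear combinations of the $\gamma_v$ yields
$$\mathbb E(F-\hat F)^2\cdot Q\succeq ww^T,\qquad w_v=\Delta_v\sqrt{r_v}.$$
Thus $\mathbb E(F-\hat F)^2\ge\vartheta(w)\ge\vartheta(\Delta)\min_vr_v$. □

### F. Proof of Proposition 2

Let $p$ be an odd prime. Take one client for each of the $N_0=2^{3p-1}$ even-weight words in $\{0,1\}^{3p}$. For each pair of distinct words whose Hamming distance is not $2p$, add a helper client adjacent to both. Make all helpers adjacent to one another, so that $P\le N_0^2$.

In $G$, two words are non-adjacent exactly when their distance is $2p$, and every helper is adjacent to all other nodes.

Write $\tilde u\in\{\pm1\}^{3p}$ for the sign vector of word $u$, and set
$$J_{uv}=\frac14+\frac{\langle\tilde u,\tilde v\rangle}{4p}=1-\frac{\mathrm{dist}(u,v)}{2p}.$$
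Extend $J$ to the helpers by assigning each an arbitrary word. Then $J\in\mathcal Q$ and $4J\succeq\mathbf 1\mathbf 1^T$, so $\vartheta\le4$.

Distances between distinct words of a clique are even, at most $3p$, and different from $2p$. They are therefore nonzero modulo $p$. For each word $u$ of the clique, the polynomial $1-\mathrm{dist}(u,x)^{p-1}$ over $\mathbb F_p$ equals one at $u$ and zero at the clique's other words.

These polynomials are linearly independent as functions on the cube and have degree below $p$. A clique thus contains at most
$$\sum_{i<p}\binom{3p}{i}\le(2N_0)^{0.92}$$
words, since the binary entropy of $1/3$ is below $0.92$.

Each of the $N_0$ words must be credited the curator's variance, and each independent term is credited to at most $(2N_0)^{0.92}$ words. The overhead is therefore at least $N_0^{0.08}/2\ge P^{0.04}/2$. □
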